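\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Convergence Proof for Momentum-based Accelerated Q-learning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the $\mathcal{O}(1/\sqrt{T})$ error bound of Weng, Zhao, Xiong and Zhang for accelerated Q-learning. The original proof propagates the sampling errors through the iterations and controls the running maximum of a martingale. We use instead the fact that the last two iterates differ by $\mathcal{O}(1/T)$. The error of the output then appears on both sides of a single inequality, and we solve for it. No error recursion and no maximal inequality are needed. The argument recovers the original bound under the original assumptions, and also gives a bound for every $T\geq1$ with half the leading constant.
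\end{abstract}

\section{INTRODUCTION}

In reinforcement learning, an agent must find a good policy from sampled transitions of a system whose dynamics it does not know. Q-learning~\cite{watkins} does this by estimating the fixed point of the Bellman operator, and its finite-time behavior depends strongly on the learning rate~\cite{evendar}.

Momentum is one way to speed it up. Azar et al.~\cite{azar} introduced Speedy Q-learning (SpeedyQ) and proved an $\mathcal{O}(1/\sqrt{T})$ bound for finite state-action spaces. Weng et al.~\cite{weng} proposed accelerated Q-learning (AQL), which combines momentum terms of Heavy-ball and Nesterov type, and their main theorem is a bound of the same order. The algorithm was studied further under the name MomentumQ~\cite{momentumq}. The proofs in~\cite{azar,weng}, and the one for generalized SpeedyQ~\cite{john}, all rest on an error propagation lemma followed by a maximal inequality.

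This paper makes two contributions. The first is a proof of the main theorem of~\cite{weng} that needs neither of these steps. We bound the error of the last iterate by its Bellman residual, which a telescoping sum gives directly. Bounding the error by the residual is a classical device for contractions, and Mou et al.~\cite{mou} use it for a variance-reduced stochastic approximation scheme. Our observation is that for AQL the one extra estimate it requires, on the size of the last step, can be read off the update rule. The second contribution is a by-product: the leading constant is halved, and the bound on the noise becomes linear in the momentum parameter $m$, whereas the one in~\cite{weng} is exponential.

Section~\ref{sec:prelim} fixes the notation and recalls the earlier method. Section~\ref{sec:AQL} states the result and compares it with~\cite{weng}. The Appendix contains the complete proofs.

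\section{Preliminaries}\label{sec:prelim}

We recall the facts about Bellman operators that we need, and then the existing line of proof.

\subsection{Q-learning}

Let $(\mathcal{X},\mathcal{U},P,R,\gamma)$ be a Markov decision process with states $\mathcal{X}$, actions $\mathcal{U}$, transition kernel $P$, reward $R:\mathcal{X}\times\mathcal{U}\to[0,R_{\max}]$ and discount factor $\gamma\in(0,1)$. Write $U(x)$ for the actions admissible at $x$, and $\norm{\cdot}$ for the supremum norm. Under synchronous sampling, round $k$ draws a state $y_k\sim P(\cdot|x,u)$ for each pair $(x,u)$, independently of the earlier rounds. The exact and empirical Bellman operators are
\begin{align*}
\cT Q(x,u)&=R(x,u)+\gamma\,\mathbb{E}_{y\sim P(\cdot|x,u)}\max_{u'\in U(y)}Q(y,u'),\\
\cT_k Q(x,u)&=R(x,u)+\gamma\max_{u'\in U(y_k)}Q(y_k,u').
\end{align*}
Both are $\gamma$-contractions in $\norm{\cdot}$. The optimal Q-function $Q^\star$ is the fixed point of $\cT$, and $\norm{Q^\star}\leq R_{\max}/(1-\gamma)$; see~\cite{bertsekas}.

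\subsection{Speedy Q-learning}

SpeedyQ is the iteration
\[
(k+1)Q_{k+1}=kQ_k+k\cT_kQ_k-(k-1)\cT_kQ_{k-1}.
\]
Its analysis in~\cite{azar} has three stages. An induction expresses $Q_k$ through $\cT Q_{k-1}$ and a martingale. The resulting recursion for $\norm{Q^\star-Q_k}$ is unrolled into a discounted sum over the past values of that martingale. A maximal inequality then bounds all these values at once. The analysis of AQL in~\cite{weng} has the same stages. We keep only the identity from the first one.

\section{Accelerated Q-learning}\label{sec:AQL}

Fix a real parameter $m\geq1/\gamma$. Starting from $Q_{-1}=Q_0$, AQL~\cite[Algorithm~1]{weng} computes, for $k\geq0$,
\begin{align*}
S_k&=(1-a_k)Q_{k-1}+a_k\cT_kQ_{k-1},\\
P_k&=(1-a_k)Q_k+a_k\cT_kQ_k,\\
Q_{k+1}&=P_k+b_k(P_k-S_k)+c_k(Q_k-Q_{k-1}),
\end{align*}
with
\[
a_k=\tfrac{1}{k+1},\quad b_k=k-m-1,\quad c_k=\tfrac{-k^2+(m+1)k+1}{k+1}.
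\]
Since $b_k(1-a_k)+c_k=a_k$, the update is equivalent to
\begin{equation}\label{eq:step}
(k+1)(Q_{k+1}-Q_k)=\cD_k-Q_{k-1},
\end{equation}
where, as in~\cite{weng},
\begin{equation}\label{eq:Dk}
\cD_k:=(k-m)\cT_kQ_k-(k-m-1)\cT_kQ_{k-1}.
\end{equation}

\subsection{Convergence Rate Analysis}

We work under the two assumptions of~\cite{weng}.

\begin{assumption}\label{asp:finite}
The number $n=|\mathcal{X}|\cdot|\mathcal{U}|$ is finite.
\end{assumption}

\begin{assumption}\label{asp:bounded}
For some $V_{\max}>0$ with $R_{\max}+\gamma V_{\max}=V_{\max}$, every iterate satisfies $\norm{Q_k}\leq V_{\max}$.
\end{assumption}

The following lemma bounds the noise. By~\eqref{eq:step}, it also shows that consecutive iterates are close.

\begin{lemma}\label{lem:D}
Under Assumption~\ref{asp:bounded}, there is a constant $D_{\max}\geq\frac23\max\{3,m\}V_{\max}$ such that $\norm{\cD_k}\leq D_{\max}$ for all $k\geq0$. One such constant is
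\begin{equation}\label{eq:Dmax}
\max\left\{\frac{2m}{3},\ 1+2\gamma m,\ \frac{1+\gamma}{1-\gamma}\right\}V_{\max}.
\end{equation}
\end{lemma}

Inequality~\eqref{eq:main} below is the main theorem of~\cite{weng}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:finite} and~\ref{asp:bounded} hold, with $\gamma m\geq1$. Let $D_{\max}$ be any constant as in Lemma~\ref{lem:D}, and put $h=\gamma(m+1)+1$. Fix $T\geq1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{multline}\label{eq:all}
\norm{Q^\star-Q_T}\leq\\
\frac{2hV_{\max}+\gamma(D_{\max}+V_{\max})+D_{\max}\sqrt{2T\log\frac{2n}{\delta}}}{T(1-\gamma)},
\end{multline}
and, if $T\geq m+1$,
\begin{multline}\label{eq:main}
\norm{Q^\star-Q_T}\leq\\
\frac{2(\gamma R_{\max}+hV_{\max})+D_{\max}\sqrt{8(T-m)\log\frac{2n}{\delta}}}{T(1-\gamma)}.
\end{multline}
\end{theorem}

\subsection{Comparison with the Original Analysis}

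\emph{The constant.} The theorem applies in particular to the bound on $\norm{\cD_k}$ constructed in~\cite{weng}. With $\mu=\gamma m$ and $p=\lfloor m/2\rfloor$, that bound is $V_{\max}$ times
\[
\frac{1+\gamma}{1-\gamma}+(1+\mu)\frac{\mu^{p-1}-1}{\mu-1}+\mu^p\ \geq\ \frac{2}{m-1}+2p,
\]
where the quotient is read as $p-1$ if $\mu=1$. The right side is at least $\frac23\max\{3,m\}$ in each of the cases $p=0$, $p=1$ and $p\geq2$, as Lemma~\ref{lem:D} asks.

\emph{The range of $T$.} The condition $T\geq m+1$ is implicit in~\cite{weng}, whose proof applies Lemma~4 of that paper, stated for $k\geq m+1$, at $k=T$. For smaller $T$ we assert only~\eqref{eq:all}; the right side of~\eqref{eq:main} is undefined when $T<m$.

\emph{The proof.} Identity~\eqref{eq:identity} below is a rearrangement of~\cite[Lemma~3]{weng}, and the inductive step in our proof of Lemma~\ref{lem:D} also comes from~\cite{weng}. The error propagation lemma is replaced by the triangle inequality~\eqref{eq:triangle}, after which the martingale is needed at one time only. The final step of our proof is arithmetic that turns $\sqrt{2T}$ into $\sqrt{8(T-m)}$. In~\cite{weng} the factor $T-m$ comes from using the maximal inequality with length $T-m$ on a martingale that has $T+1$ increments, so this step also supplies a justification that was missing.

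\section{CONCLUSION}

The convergence bound for AQL follows from one telescoping sum, one triangle inequality and one use of the Hoeffding--Azuma inequality. As in~\cite{weng}, boundedness of the iterates is a hypothesis of the theorem, and we have not addressed when it holds.

\begin{thebibliography}{9}

\bibitem{azar}
M.~G. Azar, R.~Munos, M.~Ghavamzadeh, and H.~J. Kappen.
\newblock Speedy Q-learning.
\newblock In {\em Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\newblock {\em Neuro-Dynamic Programming}.
\newblock Athena Scientific, 1996.

\bibitem{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{evendar}
E.~Even-Dar and Y.~Mansour.
\newblock Learning rates for Q-learning.
\newblock {\em Journal of Machine Learning Research}, 5:1--25, 2003.

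\bibitem{john}
I.~John, C.~Kamanchi, and S.~Bhatnagar.
\newblock Generalized speedy Q-learning.
\newblock {\em arXiv:1911.00397}, 2019.

\bibitem{mou}
W.~Mou, K.~Khamaru, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan.
\newblock Optimal variance-reduced stochastic approximation in Banach spaces.
\newblock {\em arXiv:2201.08518}, 2022.

\bibitem{watkins}
C.~J. C.~H. Watkins and P.~Dayan.
\newblock Q-learning.
\newblock {\em Machine Learning}, 8:279--292, 1992.

\bibitem{momentumq}
B.~Weng, H.~Xiong, L.~Zhao, Y.~Liang, and W.~Zhang.
\newblock Finite-time theory for momentum Q-learning.
\newblock In {\em Uncertainty in Artificial Intelligence}, PMLR 161:665--674, 2021. See also arXiv:2007.15418.

\bibitem{weng}
B.~Weng, L.~Zhao, H.~Xiong, and W.~Zhang.
\newblock Momentum-based accelerated Q-learning.
\newblock {\em arXiv:1910.11673}, 2019.

\end{thebibliography}

\appendix

We abbreviate $V=V_{\max}$ and $D=D_{\max}$. Besides the facts in Section~\ref{sec:prelim}-A, we use only the following standard inequality. It is~\cite[Lemma~A.7]{cbl} for martingale differences that lie in predictable intervals of length $2D$.

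\medskip
\noindent\textbf{Hoeffding--Azuma Inequality:}
\begin{lemma}\label{lem:azuma}
Let $X_0,\dots,X_{T-1}$ take values in $[-D,D]$ and be adapted to a filtration $(\cF_k)_{k\geq-1}$. For every $s>0$,
\[
\mathbb{P}\Bigg(\bigg|\sum_{k=0}^{T-1}\big(\mathbb{E}[X_k|\cF_{k-1}]-X_k\big)\bigg|>sD\sqrt{T}\Bigg)\leq2e^{-s^2/2}.
\]
\end{lemma}

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:D}:}

\begin{proof}
Let $D$ be given by~\eqref{eq:Dmax}. It satisfies the required lower bound because $\gamma m\geq1$. By~\eqref{eq:Dk},
\[
\cD_k=\cT_kQ_{k-1}+(k-m)(\cT_kQ_k-\cT_kQ_{k-1}).
\]
Since $\norm{\cT_kQ_{k-1}}\leq R_{\max}+\gamma V=V$, we get
\[
\norm{\cD_k}\leq V+\gamma|k-m|\norm{Q_k-Q_{k-1}}.
\]
For $k\leq m$ this is at most $(1+2\gamma m)V\leq D$. For $k>m$ we have $|k-m|\leq k$, so~\eqref{eq:step} and induction give
\[
\norm{\cD_k}\leq V+\gamma\norm{\cD_{k-1}-Q_{k-2}}\leq V+\gamma(D+V)\leq D.
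\]
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}

\begin{proof}
\emph{Step 1: summing the updates.}
Let $\cF_k$ be generated by $Q_0$ and the samples of rounds $0,\dots,k$. Both $Q_k$ and $Q_{k-1}$ are $\cF_{k-1}$-measurable, so~\eqref{eq:Dk} and~\eqref{eq:step} give, respectively,
\begin{align*}
\mathbb{E}[\cD_k|\cF_{k-1}]&=(k-m)\cT Q_k-(k-1-m)\cT Q_{k-1},\\
\cD_k&=\big[(k+1)Q_{k+1}-Q_k\big]-\big[kQ_k-Q_{k-1}\big].
\end{align*}
Both right sides telescope. Put
\[
E:=\sum_{k=0}^{T-1}\big(\mathbb{E}[\cD_k|\cF_{k-1}]-\cD_k\big).
\]
Summing and using $Q_{-1}=Q_0$, we find
\begin{multline}\label{eq:identity}
T(Q_T-\cT Q_{T-1})=(Q_{T-1}-Q_0)\\
-(m+1)(\cT Q_{T-1}-\cT Q_0)-E.
\end{multline}
Hence $T\norm{Q_T-\cT Q_{T-1}}\leq2hV+\norm{E}$.

\emph{Step 2: solving for the error.}
As $\cT$ is a $\gamma$-contraction that fixes $Q^\star$,
\begin{multline}\label{eq:triangle}
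\norm{Q_T-Q^\star}\leq\norm{Q_T-\cT Q_{T-1}}\\
+\gamma\norm{Q_{T-1}-Q_T}+\gamma\norm{Q_T-Q^\star}.
\end{multline}
By~\eqref{eq:step}, $T\norm{Q_T-Q_{T-1}}\leq D+V$. Therefore
\begin{equation}\label{eq:pathwise}
(1-\gamma)T\norm{Q_T-Q^\star}\leq2hV+\gamma(D+V)+\norm{E}.
\end{equation}
Let $s=\sqrt{2\log(2n/\delta)}$. Apply Lemma~\ref{lem:azuma} to $X_k=\cD_k(x,u)$ and take a union bound over the at most $n$ pairs $(x,u)$. This gives $\norm{E}\leq sD\sqrt{T}$ with probability at least $1-\delta$, which proves~\eqref{eq:all}.

\emph{Step 3: matching the constants.}
Let $T\geq m+1$, and put $t=\sqrt{T-m}\geq1$ and $\lambda=sD/V$. For~\eqref{eq:main} it suffices to show that, on the same event,
\begin{equation}\label{eq:goal}
(1-\gamma)T\norm{Q_T-Q^\star}\leq2(h+\lambda t)V.
\end{equation}
If $n=1$, then $E=0$ and $D+V\leq2D\leq2\lambda V$, so~\eqref{eq:pathwise} gives~\eqref{eq:goal}. Otherwise $s>3/2$, and the lower bound on $D$ in Lemma~\ref{lem:D} yields $\lambda\geq\max\{3,m\}$ and $D+V\leq\lambda V$. In particular $T\leq\lambda+t^2$.

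If $t\leq\lambda-1$, then $(t-1)(\lambda-1-t)\geq0$, that is, $\lambda+t^2\leq1+\lambda t$. Thus $T\leq h+\lambda t$, and~\eqref{eq:goal} follows from $\norm{Q_T-Q^\star}\leq2V$.

If $t>\lambda-1$, then $t>2$ and $T\leq t^2+t+1\leq(2t-1)^2$. Thus
\[
\gamma(D+V)+\norm{E}\leq\lambda V(1+\sqrt{T})\leq2\lambda tV,
\]
and~\eqref{eq:goal} follows from~\eqref{eq:pathwise}.
\end{proof}

\end{document}
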